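# Controller-independent Penetration Limits for Grid-following Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the penetration of grid-following inverters can be raised when their controllers may be chosen freely. We call an inverter grid-following if it is stable on a stiff bus and returns to its power references after small changes in voltage amplitude and frequency. Its *lag* measures how slowly it does so. The analysis is small-signal and balanced, retains line dynamics, and assumes that the rest of the system is stable when the inverter voltages are held fixed.

On a connected network, decentralized grid-following controllers that stabilize a given operating point exist if and only if one power-flow determinant is positive. When a self-sufficient network has an idle, synchronizing grid tie of strength $\eta\to0$, one sign decides between two cases: either fixed controllers work for all small $\eta$, or the least possible lag is $\Theta(1/\eta)$.

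We then consider networks of any size in which each inverter supplies its own mildly inductive series RL load. If the lines share one $R/X$ ratio, or the units are identical, every stabilizing controller satisfies $\text{grid strength}\times(1+\text{lag})\ge c>0$. If both hold, the standard 13th-order inverter attains this order, given bounds on its filter capacitor and on line stiffness. The best safe penetration level of a uniform feeder of this kind is therefore proportional to the square root of the lag, up to constant factors.

## I. Introduction

**Problem description and motivation.** Most inverters in service track the voltage at their terminals and inject prescribed active and reactive power. As they displace synchronous machines, operators need to know how large their share can become.

Jafarpour, Purba, Johnson, Dhople and Bullo [1] formalized this question as the *safe penetration level* (SPL), the largest number of inverters that a family of networks can carry stably. They estimated it by singular perturbation for one 13th-order inverter model. Eigenvalue studies report penetration thresholds for particular systems [2], [3]. The generalized short-circuit ratio reduces a network to single-inverter problems [4], [5] and has been used to size grid-forming capacity [6].

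These works fix the control architecture. They leave open whether the limit belongs to the controller or to grid-following operation itself. The answer is not obvious, since inverters with a phase-locked loop (PLL) can even feed an island in simulation [7].

The closest controller-independent result is that of Yaermaimaiti, Wang, Gu and Xin [8]. For lossless or uniform-$R/X$ networks, they locate the right-half-plane zeros of the dynamic power-flow Jacobian and bound a sensitivity peak under loop-shaping assumptions. Such a zero also underlies our lower bounds. Their bound concerns the performance of a loop that is assumed stable, whereas we determine when stability is possible.

Several other ideas used here have earlier sources. Determinant sign conditions are classical in integral control [9]. Stabilization by stable controllers is treated in [10] and, in decentralized form, in [11]; Theorem 5(i) is a result of this type. Our use of successively slower corrections follows the idea of Fisher and Fuller [12]. For one inverter, our sign test is the phase-slope rule of islanding detection [13]. Loss of stability or of disturbance attenuation with growing size is known for consensus protocols [14] and vehicle platoons [15].

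**Contributions.** We treat all finite-dimensional controllers that are grid-following in the sense of Definition 1.

First, on connected networks with arbitrary losses and flows, we give a necessary and sufficient condition for stabilizability, with or without a grid bus (Theorem 5). For a network with an idle, synchronizing tie, we determine exactly when fixed controllers survive as the tie vanishes. When they cannot, we find the optimal order of the lag (Theorem 6). The unfavorable case includes radial RL networks with resistive loads and sufficiently short lines (Corollary 11).

Second, for the self-supplied networks of Section IV-B, we prove a lower bound on grid strength whose constant is independent of size, topology and controller (Theorem 9). It requires a common $R/X$ ratio or identical units. With a common ratio, we also show that near the flat operating point, phase disturbances in a stable network are amplified exponentially with the distance to the grid.

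Third, under both assumptions and two parameter bounds, we prove that a retuned inverter from [1] matches the lower bound up to a constant (Theorem 10).

**Paper organization.** Sections II and III describe the inverter and the network. Section IV contains the stability results, and Section V applies them to two design problems. Two auxiliary proofs are in the appendices.

**Notation.** *Vectors and matrices.* We write $[x]=\operatorname{diag}(x)$. "Block-diagonal" refers to real $2\times2$ blocks. The closed right half-plane is $\mathbb C_+$.

*Complex and real variables.* We identify $\mathbb C$ with $\mathbb R^2$ and put $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Complex numbers act as real $2\times2$ matrices, $j$ is the rotation by $\pi/2$, and $\mathcal K$ is conjugation. Transfer matrices are real rational functions of the Laplace variable $p$. When $p$ is complex, its imaginary unit is unrelated to $j$, and $\langle\cdot,\cdot\rangle$ is extended bilinearly.

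*Power systems.* Signals are balanced, in per unit, and expressed in the frame rotating at nominal frequency. Time is scaled so that this angular frequency is one.

## II. Model of Individual Inverter

Consider an inverter with rating $S$ and an $LC$ filter of capacitance $C>0$. Its terminal voltage is $v$, its output current is $i$, and its power is $s=v\bar i$. Around an operating point $(v^*,i^*)$ with $v^*\ne0$, its model is

$$\dot x=Ax+B\,\delta v,\qquad \delta i=-C(\delta\dot v+j\,\delta v)-\Gamma x. \tag{1}$$

The vector $x$ contains the inductor current and any finite number of controller states. Let $H(p)=\Gamma(pI-A)^{-1}B$.

An ideal constant-power source obeys $\delta i=-\Pi\,\delta v$, where $\Pi=(i^*/\bar v^*)\mathcal K$. The inverter departs from this ideal by

$$E(p)=C(p+j)+H(p)-\Pi, \tag{2}$$

and its power error satisfies $\overline{\delta s}=-\bar v^*E(p)\,\delta v$.

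**Definition 1 (Grid-following inverter and lag).** The inverter is *grid-following* if $A$ is Hurwitz, $E(0)=0$, and $E'(0)jv^*=0$. Its *lag* is

$$\mathcal T=\frac{|v^*|}{S}\sup_{p\in\mathbb C_+\setminus\{0\}}\max\left\{\frac{|E(p)v^*|}{|p|},\ \frac{|E(p)jv^*|}{|p|^2}\right\}.$$

Write $\delta v=v^*(a+jb)$, so that $a$ is the relative amplitude deviation and $\dot b$ is the frequency deviation. The conditions say that the inverter is stable on a stiff bus and that $\delta s\to0$ whenever $a$ and $\dot b$ are constant. The lag is then finite. It is the larger of the $L^2$ gains from $\dot a$ and from $\ddot b$ to $\delta s/S$.

The next lemma, proved in Appendix A, lets us design $H$ directly.

**Lemma 2.** Let $H$ be stable and strictly proper, with $E(0)=0$ and $E'(0)jv^*=0$. Then $H$ is realized, with $A$ Hurwitz, by a smooth, rotation-invariant controller that uses only local measurements. In steady state this controller delivers its reference power exactly at every amplitude and frequency near the operating values.

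**Example 3 (The standard inverter).** Up to scaling and the choice of axis, the model of [1] with both integral times equal to $T$ is

$$
\begin{aligned}
&\tau_1\dot e=\operatorname{Im}(ve^{-j\theta})-e,\qquad T\dot\zeta=e,\qquad \dot\theta=\kappa(e+\zeta),\\
&\tau_2\dot m=\bar vi-m,\qquad T\dot\chi=\bar s^{\rm ref}-m,\qquad i_r=\chi+\tau_3\dot\chi,\\
&\dot\gamma=k_i(i_r-i_l),\qquad L_f\,\frac{di_l}{dt}=\gamma+k_p(i_r-i_l)-ve^{-j\theta},\\
&C\dot v=i_le^{j\theta}-i-jCv .
\end{aligned}\tag{3}
$$

The rows are the PLL, the power controller, the current loop and the capacitor. All parameters are positive. Linearize at $v^*=1$, $\theta^*=0$, $i^*=y_0$, and put $y_1=y_0+jC$. Replacing $\delta m$ by $\delta m+C\delta v/\tau_2$ gives the form (1). Define

$$G_c=\frac{k_pp+k_i}{L_fp^2+k_pp+k_i},\qquad Y_c=\frac{p}{L_fp^2+k_pp+k_i},$$

$$P=\frac{Tp^2}{Tp^2+\kappa\frac{1+Tp}{1+\tau_1p}},\qquad R=\frac{Tp}{Tp+G_c\frac{1+\tau_3p}{1+\tau_2p}}.$$

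Then $b-\theta=Pb$, $\ \delta i_l=G_c\delta i_r-Y_c(\delta v-j\theta)$, and $\delta i=\delta i_l+jy_1\theta-C(p+j)\delta v$. Closing the power loop gives

$$E\cdot1=R\,(jC+Y_c+Cp-y_0),\qquad E\cdot j=jR\,\big((y_1+Y_c)P+Cp\big). \tag{4}$$

On a stiff bus, the eigenvalues are the roots of

$$Tp^2(1+\tau_1p)+\kappa(1+Tp)$$

and of

$$Tp(1+\tau_2p)(L_fp^2+k_pp+k_i)+(1+\tau_3p)(k_pp+k_i).$$

The first polynomial is Hurwitz for $T>\tau_1$, and the second for large $T$. Hence (3) is grid-following for large $T$.

## III. Model for a Network of Inverters

Let $n$ inverters operate at a power-flow solution $(v^*,i^*)\in\mathbb C^n\times\mathbb C^n$. The *network* is everything else, and its linearization is $\delta i=Y(p)\delta v$.

We assume throughout that $Y$ is proper and comes from a state-space model with a Hurwitz state matrix. This covers the RL lines, resistive loads and grid bus of [1]. It also admits machines and grid-forming inverters, provided that the network is stable with its terminal voltages fixed.

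Join buses $k\neq l$ when the blocks $Y_{kl}(0)$ and $Y_{lk}(0)$ are both invertible. The network is *connected* if this graph is connected. For a passive network, this is the graph of the Kron-reduced admittance matrix.

Let $\Pi$ and $E$ now denote the block-diagonal matrices formed from all inverters, and set

$$N(p)=Y(p)+\Pi,\qquad D(p)=\det\big(N(p)+E(p)\big).$$

The matrix $N(0)$ is the power-flow Jacobian in current-balance form. It does not depend on the controllers.

**Lemma 4.** If every inverter has $A$ Hurwitz, the closed-loop eigenvalues in $\mathbb C_+$ are the zeros of $D$ in $\mathbb C_+$, with multiplicity. Moreover, $D(p)\to+\infty$ as $p\to+\infty$.

*Proof.* Take the Schur complement onto the states $\delta v$. The characteristic polynomial equals $D(p)/\prod_kC_k^2$ times the Hurwitz characteristic polynomials of the inverters and the network. Also $D(p)\sim p^{2n}\prod_k C_k^2$. ∎

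We call the system *stable* if its state matrix is Hurwitz.

A network without a grid bus is *autonomous*. Rotation invariance then gives $Y(0)jv^*=ji^*$, so $N(0)jv^*=0$ and zero is an eigenvalue. Such a system is *stable modulo rotation* if this eigenvalue is simple and all others have negative real part. For an autonomous network, define

$$\beta=\frac{d}{dp}\det N(p)\Big|_{p=0}.$$

This number depends only on $N(0)$ and on $Y'(0)jv^*$, the steady-state sensitivity of the currents to frequency. It is therefore a power-flow quantity.

## IV. Stability Analysis over All Grid-following Controllers

### A. Stabilizability and the Limit of Full Penetration

**Theorem 5 (Stabilizability).** Consider a connected network and an operating point.

1. Grid-following inverters that make the system stable exist if and only if $\det N(0)>0$.
2. If the network is autonomous, grid-following inverters that make it stable modulo rotation exist if and only if $\beta>0$.

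If the relevant number is negative, every choice of grid-following inverters produces a positive real eigenvalue.

We refer to the two parts as (i) and (ii), and likewise below.

To let the penetration approach 100%, attach an autonomous network $Y$ to stiff sources through ties of admittance $\eta Y_t(p)$. Here $Y_t$ is proper with a Hurwitz realization, and $\eta>0$ measures the remaining short-circuit capacity. The ties are *idle*: they carry no current at the operating point, which is thus the same for all $\eta$. Put

$$\alpha=\frac{d}{d\eta}\det\big(N(0)+\eta Y_t(0)\big)\Big|_{\eta=0}.$$

If $\alpha<0$, the Jacobian determinant is negative for small $\eta$, and no grid-following controller works. We call the ties *synchronizing* if $\alpha>0$. Let $\mathcal T^*(\eta)$ be the infimum of the largest lag, taken over all stabilizing choices of grid-following inverters.

**Theorem 6 (Penetration dichotomy).** Consider a connected autonomous network with idle, synchronizing ties.

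1. If $\beta\ge0$, one fixed choice of grid-following inverters is stabilizing for all sufficiently small $\eta>0$.
2. If $\beta<0$, there are $c,c'>0$ such that $c/\eta\le\mathcal T^*(\eta)\le c'/\eta$ for all sufficiently small $\eta>0$. In particular, every fixed choice becomes unstable as $\eta\to0$.

Both constructions rest on the following lemma.

**Lemma 7.** Let the network be connected, and let $\Theta$ be block-diagonal with $\det(N(0)+\Theta)>0$. There is a block-diagonal $E^\circ$ of the form (2), with $H$ stable and strictly proper, such that $E^\circ(p)=\Theta+O(p^2)$ and $N+E^\circ$ is invertible on $\mathbb C_+$.

*Proof.* Write $M=N+E$ and start with $H_k=4h^2C_k/(p+4h)$. Then

$$M=Y+j[C]+[C]\,\frac{(p+2h)^2}{p+4h}.$$

The last fraction has modulus at least $h$ on $\mathbb C_+$, where $Y$ is bounded. So $M$ is invertible on $\mathbb C_+$ for large $h$, and Lemma 4 gives $\det M(0)>0$. Whenever $M$ is invertible on $\mathbb C_+$, its inverse is bounded there, because $M\sim[C]p$ at infinity.

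Next, let $X$ be block-diagonal with $\|M(0)^{-1}X\|<1$. For small $\sigma>0$, the matrix $M+X\sigma/(p+\sigma)$ is still invertible on $\mathbb C_+$. Indeed, near the origin $\|M(p)^{-1}X\|<1$ and $|\sigma/(p+\sigma)|\le1$. Away from the origin, the added term tends to zero uniformly. This step changes $E(0)$ by $X$.

By Lemma 14 in Appendix B, the open set of block-diagonal $\Theta'$ with $\det(N(0)+\Theta')>0$ is connected. Join the initial $E(0)$ to $\Theta$ by a path in this set. The inverse of $N(0)+\Theta'$ is bounded along the path, so finitely many steps achieve $E(0)=\Theta$.

Finally, subtract $E'(0)\,\sigma p/((p+\sigma)(p+1))$. This cancels the derivative at zero and has norm at most $\sigma\|E'(0)\|$ on $\mathbb C_+$. It preserves invertibility for small $\sigma$. ∎

*Proof of Theorems 5 and 6.* Regarding Theorem 5(i), grid-following inverters give $D(0)=\det N(0)$. Necessity and the positive real eigenvalue follow from Lemma 4. Sufficiency is Lemma 7 with $\Theta=0$.

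For the remaining claims, let $D(p)=\det(N+\eta Y_t+E)$ with $\eta\ge0$, and let $r=jv^*$.

*Lower bounds.* Suppose all lags are at most $\mathcal T$. Let $p>0$, with $p$, $\eta$ and $\mathcal Tp$ at most one. Use a basis whose first vector is $r$. The first column of $N+\eta Y_t+E$ is

$$pN'(0)r+\eta Y_t(0)r+O(p^2+p\eta+\mathcal Tp^2).$$

The other columns differ from those of $N(0)$ by $O(p+\eta+\mathcal Tp)$. Hence

$$D(p)=\alpha\eta+\beta p+O\big((p+\eta)(p+\eta+\mathcal Tp)\big), \tag{5}$$

with a constant independent of the controllers.

For $\eta=0$ this gives $D'(0)=\beta$. Lemma 4 then proves necessity in Theorem 5(ii), and gives a positive real eigenvalue if $\beta<0$.

If $\alpha>0>\beta$ and $\eta>0$, take $p=2\alpha\eta/|\beta|$. Then $D(p)=-\alpha\eta+O(\eta^2(1+\mathcal T))$, which is negative when $\eta(1+\mathcal T)$ is small enough. So $D$ has a positive zero. This proves the lower bound in Theorem 6(ii).

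*Construction.* In each remaining case, $\alpha$ or $\beta$ is nonzero. By Jacobi's formula the adjugate of $N(0)$ is nonzero, so it equals $r\ell^\top$ with $\ell\ne0$.

Choose a bus $k$ with $\ell_k\ne0$. Let $\hat r,\hat\ell$ be obtained from $r,\ell$ by setting all other blocks to zero. Then $\Theta=\hat\ell\hat r^\top$ is block-diagonal, and

$$m_0:=\det(N(0)+\Theta)=|\hat r|^2|\hat\ell|^2>0.$$

Take $E^\circ$ from Lemma 7. For $0<\nu\le\sigma$, define

$$E=E^\circ-(1-f)\Theta,\qquad f(p)=\frac{p^2}{(p+\sigma)(p+\nu)}.$$

The function $1-f$ is stable and strictly proper, and $E=(E^\circ-\Theta)+f\Theta=O(p^2)$. So these inverters are grid-following. Since $\Theta v^*=0$ and $|f/p^2|\le1/(\sigma\nu)$ on $\mathbb C_+$, their lags are $O(1+1/(\sigma\nu))$.

For small $\eta$, the matrix $M=N+\eta Y_t+E^\circ$ has a uniformly bounded inverse on $\mathbb C_+$. With $g=\hat r^\top M^{-1}\hat\ell$, we have

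$$D=\big(1-(1-f)g\big)\det M.$$

Near the origin,

$$(1-g)\det M=\det(M-\Theta)=\alpha\eta+\beta p+O\big((|p|+\eta)^2\big).$$

Thus $\gamma=(1-g)/g$ is analytic near $(p,\eta)=(0,0)$, and

$$\gamma(p,\eta)=(\alpha\eta+\beta p)/m_0+O\big((|p|+\eta)^2\big). \tag{6}$$

Fix $\rho>0$ so that $\gamma$ is analytic and $|\gamma|\le1/8$ for $|p|\le\rho$ and small $\eta$.

*Location of the zeros.* For $p\in\mathbb C_+$ with $|p|\ge\rho$, we have $|1-f|\le2\sigma/\rho$. So $D$ has no zeros there if $\sigma$ is small. In the rest of $\mathbb C_+$, the zeros of $D$ are those of

$$F(p)=p^2+(p+\sigma)(p+\nu)\gamma(p,\eta).$$

For $\sigma\le\rho/4$ we have $|F-p^2|<|p|^2/2$ on $\rho/2\le|p|\le\rho$. By Rouché's theorem,

$$F=(p^2+c_1p+c_0)\,U(p),$$

where both roots of the real quadratic lie in $|p|<\rho/2$ and $U$ has no zeros in $|p|\le\rho$.

On the circle $|p|=\rho$ we have $2/9\le|U|\le6$. The same bounds hold inside, by the maximum principle for $U$ and $1/U$. Hence $U'(0)/U(0)$ is bounded independently of $\sigma,\nu,\eta$. Also $U(0)>0$, because $U(\rho)>0$.

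If $\eta=0$ and $\beta>0$, then $c_0=0$ and $c_1U(0)=\sigma\nu\beta/m_0>0$. This completes the proof of Theorem 5.

If $\eta>0$ is small and $\alpha>0$, then $c_0U(0)=\sigma\nu\gamma(0,\eta)>0$. Taking the logarithmic derivative at zero and using (6) gives

$$\frac{c_1}{c_0}=\frac1\sigma+\frac1\nu+\frac{\beta}{\alpha\eta}+O(1),$$

uniformly in $\sigma,\nu,\eta$. Fix $\sigma$ so small that $1/\sigma$ dominates the $O(1)$ term. Choose $\nu=\sigma$ if $\beta\ge0$, and $\nu=\alpha\eta/|\beta|$ if $\beta<0$. Then $c_0,c_1>0$, so the system is stable. The first choice is independent of $\eta$, and the second has lag $O(1/\eta)$. ∎

**Remark 8.**

1. The necessity statements and the lower bound on the lag do not use connectedness.
2. For a grid-tied RL network at zero injection, $N(0)$ is an invertible complex-linear map, so its real determinant is positive. The sign persists along the high-voltage branch up to its first singularity. On a connected network, an unstable solution on this branch, as in [1, Example 3], can therefore be repaired by changing the controllers.
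3. For one inverter feeding a passive load $y$, we have $\det N(p)=|y(p)|^2-|y(0)|^2$ for real $p$. By the Cauchy–Riemann equations, $\beta$ has the sign of the derivative of $\arg y$ with respect to frequency. It is negative for a series RL load.
4. The constructed controllers need no communication, but they are designed from network data and may be slow and of high order. They establish what is possible and are not proposed as practical designs.

### B. A Law Independent of Network Size

The constants in Theorem 6 depend on the network. A large network has many slow modes, so (5) gives no uniform bound. We now remove this dependence for a class in which power-flow feasibility imposes no limit on size.

A *self-supplied network* is a connected graph with inverter buses $1,\dots,n$ and at least one grid bus. Line $(k,l)$ has admittance $w_{kl}/z_{kl}(p)$, where $w_{kl}>0$ and

$$z_{kl}(p)=e^{j\psi_{kl}}+p\sin\psi_{kl},\qquad 0\le\psi_{kl}\le\psi<\pi/2.$$

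Inverter bus $k$ carries a load of admittance $S_ky_k(p)$, where

$$y_k(p)=(e^{j\varphi_k}+p\sin\varphi_k)^{-1},\qquad 0<\varphi_0\le\varphi_k\le\pi/6.$$

This is a resistor behind an RL service line, so it belongs to the model of [1].

At the *flat operating point*, all voltages equal $1$ and $i_k^*=S_ke^{-j\varphi_k}$. It solves the power-flow equations on every graph.

Let $L$ be the Laplacian with weights $w_{kl}$, with the rows and columns of the grid buses deleted. The *grid strength* $\lambda$ is the least eigenvalue of $[S]^{-1}L$, that is, the generalized short-circuit ratio [4]. We use two assumptions:

- **(A)** All lines have $\psi_{kl}=\psi$. The loads and controllers may differ.
- **(B)** The inverters and loads are identical in per unit of $S_k$, with load angle $\varphi$. The line angles may differ.

**Theorem 9 (Necessary grid strength).** There are $c,\delta>0$, depending only on $\psi$ and $\varphi_0$, such that the following hold for every self-supplied network and all grid-following inverters of lag at most $\mathcal T$.

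1. Assume (A) or (B). If the flat operating point is stable, then
$$\lambda\,(1+\mathcal T)\ge c. \tag{7}$$
2. Assume (A) and $\sum_lw_{kl}\le dS_k$ for all $k$. Consider any stable operating point with $|v_k^*-1|\le\delta$ at all buses and $|i_k^*/S_k-e^{-j\varphi_k}|\le\delta$ at all inverters. Let $h_k$ be the graph distance from bus $k$ to the nearest grid bus. The $H^\infty$ gain from a common phase perturbation of the grid buses to $\delta v_k$ is at least
$$c\,\exp\left(\frac{c\,h_k}{d\,(1+\mathcal T)}\right).$$

*Proof.* Throughout, $p$ is real and $0\le p\le p_1:=c_1/(1+\mathcal T)$, with $c_1$ small. All constants depend only on $\psi$ and $\varphi_0$. By Lemma 4, stability makes $N(p)+E(p)$ invertible on this interval.

*A Metzler form under (A).* Multiplying by the common factor $z(p)$ gives

$$\mathcal A(p):=z(N+E)=L\otimes I_2+\operatorname{diag}(S_kQ_k(p)),\qquad Q_k=z\Big(y_k+\frac{\Pi_k+E_k}{S_k}\Big).$$

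At an operating point as in part (ii), Definition 1 and the identity $\Pi_kjv_k^*=-ji_k^*$ give

$$Q_k(p)x=2e^{j(\psi-\varphi_k)}\operatorname{Re}x+O(\delta+c_1)|x|, \tag{8}$$

$$\big(Q_k(p)-Q_k(0)\big)jv_k^*=-p\,\big(\sin\varphi_k\,e^{j(\pi/2+\psi-2\varphi_k)}+O(\delta+c_1)\big). \tag{9}$$

At every bus, use the basis $e^{j\theta_1},e^{j\theta_2}$ with

$$\theta_1=\psi+\tfrac16\big(\tfrac\pi2-\psi\big),\qquad\theta_2=\psi+\tfrac{2\pi}3.$$

The coordinates of $e^{j\vartheta}$ are a positive multiple of $(\sin(\theta_2-\vartheta),\ \sin(\vartheta-\theta_1))$. Vector inequalities below refer to these coordinates.

Up to a positive factor, the off-diagonal entries of the main term in (8) are

$$\cos\theta_1\,\sin(\psi-\varphi_k-\theta_1)\quad\text{and}\quad\cos\theta_2\,\sin\big(\tfrac{2\pi}{3}+\varphi_k\big).$$

Both are negative, uniformly in $\varphi_k$. The angles $\pi/2$ and $\pi/2+\psi-2\varphi_k$ lie in a fixed compact subinterval of $(\theta_1,\theta_2)$.

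Therefore, for small $\delta$ and $c_1$, the matrix $-\mathcal A(p)$ is Metzler. Moreover, for some $c_2>0$,

$$0<jv_l^*\le2jv_k^*,\qquad\big(Q_k(p)-Q_k(0)\big)jv_k^*\le-c_2p\,jv_k^*. \tag{10}$$

Let $\mu(p)$ be the least real part of an eigenvalue of $\mathcal A(p)$. We use three standard facts about matrices with nonpositive off-diagonal entries [16, Chapters 2 and 6]:

- $\mu$ is itself an eigenvalue;
- if $\mathcal Ax\ge0$ for some $x>0$, then $\mu\ge0$;
- if $\mu>0$, then $\mathcal A^{-1}\ge0$.

The power-flow equations, multiplied by $je^{j\psi}$, read

$$\mathcal A(0)jv^*=b,\qquad b_k=\sum_{l\ \rm grid}w_{kl}\,jv_l^*\ge0. \tag{11}$$

Hence $\mu(0)\ge0$. Invertibility and continuity give $\mu>0$ on $[0,p_1]$, and so $\mathcal A(p_1)^{-1}\ge0$.

*Part (i) under (A).* At the flat point, $Q_k(0)j=0$. Let $q\ge0$ be a nonzero vector with $Lq=\lambda[S]q$. By (10),

$$\big(\mathcal A(p_1)\,jq\big)_k\le S_kq_k(\lambda-c_2p_1)\,j.$$

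If $\lambda\le c_2p_1$, multiplying by $\mathcal A(p_1)^{-1}$ gives $jq\le0$, a contradiction. This proves (7).

*Part (ii).* The transfer function in question takes the value $x=\mathcal A(p_1)^{-1}b$ at $p_1$. Put $\hat x_k=e^{\gamma h_k}jv_k^*$, with $\gamma=c_2p_1/(2d)$. By (11),

$$\big(\mathcal A(p_1)\hat x-b\big)_k=e^{\gamma h_k}\Big[S_k\big(Q_k(p_1)-Q_k(0)\big)jv_k^*+\sum_lw_{kl}\big(1-e^{\gamma(h_l-h_k)}\big)jv_l^*\Big].$$

The sum includes grid buses, where $h_l=0$. Since $1-e^{\gamma(h_l-h_k)}\le\gamma$, inequality (10) bounds the bracket by $S_k(2d\gamma-c_2p_1)jv_k^*=0$.

Thus $x\ge\hat x$, and $|x_k|\ge ce^{\gamma h_k}$. The $H^\infty$ norm of a stable transfer function is at least its modulus at $p_1$, which proves part (ii).

*Part (i) under (B).* Now

$$(N+E)x=\mathcal Y(p)x+[S]\big(g(p)x+h(p)\bar x\big),$$

where $\mathcal Y$ is the complex symmetric admittance matrix of the lines and $g,h$ are continuous complex scalars. Definition 1 gives

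$$h=e^{-j\varphi}+O(c_1),\qquad g-h=-p\big(\sin\varphi\,e^{-2j\varphi}+O(c_1)\big).$$

Put $\varsigma=\bar h/|h|$. Since $\varsigma h$ is real, the real bilinear form

$$\mathcal B_p(x',x)=\operatorname{Re}\Big(\varsigma\sum_k x'_k\,\big((N+E)x\big)_k\Big)$$

is symmetric. It is nondegenerate on $[0,p_1]$, so its signature is constant there.

Write $x=a+jb$ with $a,b\in\mathbb R^n$, $\ \varsigma\mathcal Y=G-jB$, and $\varepsilon=\varsigma(h-g)$. Then

$$\mathcal B_p(x,x)=a^\top Ga+2a^\top Bb-b^\top Gb+\sum_kS_k\big(2|h|a_k^2-\operatorname{Re}(\varepsilon x_k^2)\big).$$

Each line has $|\varsigma/z_{kl}|\le1$ and $\operatorname{Re}(\varsigma/z_{kl})\ge c_3>0$. Hence $c_3L\preceq G\preceq L$ and $|a^\top Bb|^2\le(a^\top La)(b^\top Lb)$.

At $p=0$, the form is negative definite on the $n$-dimensional subspace $a=0$. It therefore has at most $n$ positive directions.

At $p=p_1$, we have $\varepsilon=p_1(\sin\varphi\,e^{-j\varphi}+O(c_1))$. Completing squares gives, for some $c_4>0$,

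$$\mathcal B_{p_1}(x,x)\ge a^\top[S]a+c_4p_1\,b^\top[S]b-(1+c_3^{-1})\,b^\top Lb.$$

If $(1+c_3^{-1})\lambda<c_4p_1$, this is positive definite on the $(n+1)$-dimensional subspace $b\in\mathbb Rq$. That contradicts the constancy of the signature, and (7) follows. ∎

The bound (7) has the right order, and no new architecture is needed to attain it.

**Theorem 10 (Attainment by the standard inverter).** Assume (A) and (B). Fix $\bar\lambda>0$ and the per-unit parameters $\tau_1,\tau_2,\tau_3,k_p,k_i,L_f,C$ of (3), with

$$C\sin\psi<\cos(\psi-\varphi). \tag{12}$$

There are $\epsilon,K>0$, independent of the graph, with the following property. If the eigenvalues of $[S]^{-1}L$ are at most $\bar\lambda$, then $\kappa=\epsilon$ and any $T\ge1/(\epsilon^2\lambda)$ make the flat operating point stable. The lag is at most $KT$.

*Proof.* Put $u=Tp/(1+Tp)$. On $\mathbb C_+$, the denominator of $R$ is $1+Tp+O(|p|)$. The denominator of $P$ is

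$$(p+\kappa)(1+Tp)-p-\kappa(1+Tp)\frac{\tau_1p}{1+\tau_1p}.$$

Hence, uniformly on $\mathbb C_+$, as $\kappa\to0$ and $\kappa T\to\infty$,

$$R=u\,(1+o(1)),\qquad P=\frac{up}{p+\kappa}\,(1+o(1)). \tag{13}$$

For small $\epsilon$, the inverter is grid-following by Example 3. Since $|u|\le\min(1,T|p|)$, equations (4) and (13) bound its lag by a constant times $T/\kappa$.

Write $y(p)$ for the common load admittance, and keep $y_0=e^{-j\varphi}$ and $y_1=y_0+jC$ as in Example 3. Diagonalizing $[S]^{-1}L$ splits $D$ into one $2\times2$ determinant for each eigenvalue $\mu\in[\lambda,\bar\lambda]$. By (4), its columns are $X$ and $jW$, where

$$X=y+\mu/z+y_0+R(jC+Y_c+Cp-y_0),$$

$$W=y-y_0+\mu/z+R\big((y_1+Y_c)P+Cp\big).$$

The determinant is $\langle X,W\rangle$.

Suppose no $\epsilon$ works. Then there is a sequence of zeros $p\in\mathbb C_+$ along which $\kappa\to0$, $\kappa\mu T\to\infty$ and $\mu\to\mu_\infty\in[0,\bar\lambda]$. We pass to subsequences freely.

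If $p$ stays away from zero, then $R,P\to1$. For $p\to\infty$, the $2\times2$ matrix divided by $p$ tends to $CI_2$. For a finite limit, the matrix tends to $y+\mu_\infty/z+Y_c+C(p+j)$, whose Hermitian part is positive definite on $\mathbb C_+$. Both cases are impossible, so $p\to0$.

Put $t=e^{-j\psi}$ and $\xi=u^2p/(p+\kappa)$. Then

$$X=2(1-u)y_0+uy_1+\mu t+o(1),\qquad W=\mu t+\xi y_1+o(\mu+|\xi|)+O(|p|).$$

We have $\langle y_0,t\rangle=\cos(\psi-\varphi)>0$, and $\langle y_1,t\rangle>0$ by (12). Two cases remain.

If $T|p|$ is bounded, then $|p|+|\xi|=O(1/(\kappa T))=o(\mu)$. With $u\to u_\infty$,

$$\langle X,W\rangle/\mu\to2(1-u_\infty)\langle y_0,t\rangle+u_\infty\langle y_1,t\rangle+\mu_\infty.$$

The limit has positive real part, since $0\le\operatorname{Re}u_\infty\le1$.

If $T|p|\to\infty$, then $u\to1$ and $|p|=o(|\xi|)$. Let $(\mu,\xi)/(\mu+|\xi|)\to(\hat\mu,\hat\xi)$. Then $\hat\mu\ge0$, $\operatorname{Re}\hat\xi\ge0$, $\hat\mu+|\hat\xi|=1$, and

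$$\frac{\langle X,W\rangle}{\mu+|\xi|}\to\hat\mu\,\langle y_1+\mu_\infty t,\,t\rangle+\hat\xi\,\langle y_1+\mu_\infty t,\,y_1\rangle.$$

Both inner products are positive, so this limit is nonzero.

Each case contradicts $\langle X,W\rangle=0$. ∎

### C. Corollaries

The first corollary shows that the unfavorable case of Theorem 6 occurs in the networks of [1] with arbitrary sharing of the load among inverters.

**Corollary 11 (RL networks with short lines).** Consider an autonomous network whose graph is connected, with inverter buses, at least one separate resistive load bus, and lines with $R_e,L_e>0$. Suppose it is radial or has a common $R/X$ ratio. Fix currents $i^*$ with nonzero sum, and attach idle RL ties with positive resistance to some inverter buses. Multiply all impedances of the network's lines by $\rho$.

For all sufficiently small $\rho>0$, we have $\alpha>0>\beta$. Thus no grid-following inverters stabilize the island, and stability with a weak tie requires a lag of at least $c/\eta$.

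*Proof.* Let $g$ be the total load conductance. Expanding Kirchhoff's equations in $\rho$ gives

$$Z(p):=Y(p)^{-1}=g^{-1}\mathbf 1\mathbf 1^\top+\rho\,\Phi^\top[R_e+(p+j)L_e]\,\Phi+O(\rho^2).$$

Here $\Phi$ maps injections to line currents when the loads absorb the total in proportion to their conductances. Under either hypothesis, $\Phi$ is real and independent of $p$.

For real $p$ near zero, $Y(p)$ has positive real determinant. Also

$$\det N(p)=\det Y(p)\,\det(I+W(p)\mathcal K),\qquad W=[v^*]^{-1}Z[i^*],$$

and the second factor vanishes at $p=0$.

At $\rho=0$ we have $W=\mathbf 1q^\top$, where $q=i^*/\sum_ki_k^*$. The real-linear map $I+W\mathcal K$ then has simple eigenvalues $0$ and $2$, and all others equal $1$. Its right and left null vectors are $j\mathbf 1$ and $jq$, with $\langle jq,j\mathbf 1\rangle=1$.

By Jacobi's formula, $\beta$ has the sign of

$$2\big\langle jq,\,W'(0)\mathcal Kj\mathbf 1\big\rangle+O(\rho^2)=-2\rho g\sum_eL_e|(\Phi q)_e|^2+O(\rho^2).$$

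This is negative for small $\rho$, because some line must carry current to a load.

The same calculation for the perturbation $\eta[v^*]^{-1}ZY_t[v^*]$ shows that $\alpha$ has the sign of $2g^{-1}\operatorname{Re}(\mathbf 1^\top Y_t(0)\mathbf 1)+O(\rho)$, which is positive. ∎

**Corollary 12 (Every region needs support).** Under the hypotheses of Theorem 9(i), stability requires

$$\sum_{k\in U,\ l\notin U}w_{kl}\ \ge\ \frac{c}{1+\mathcal T}\sum_{k\in U}S_k$$

for every set $U$ of inverter buses.

*Proof.* Use the indicator vector of $U$ in the Rayleigh quotient for $\lambda$. ∎

## V. Design Examples

### A. Sizing a Droop-controlled Source

Let one inverter of unit rating feed the load $(e^{j\varphi}+p\sin\varphi)^{-1}$ at $v^*=1$. There is no grid bus. Connect an idle machine or grid-forming inverter of rating $\eta$ that satisfies the standing assumption of Section III. Suppose its steady-state droops at the common bus are $\delta P=-\eta k_P\dot b$ and $\delta Q=-\eta k_Qa$. Then

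$$N(0)\cdot1=2e^{-j\varphi}-j\eta k_Q,\qquad N'(0)j=\eta k_P-j\sin\varphi\,e^{-2j\varphi}.$$

The determinant of these two columns is

$$\beta=k_Pk_Q\,\eta^2+\sin\varphi\,(2k_P-k_Q\sin2\varphi)\,\eta-\sin2\varphi.$$

By Theorem 5(ii), a grid-following controller that gives stability modulo rotation exists exactly when this number is positive.

For 5% droops ($k_P=k_Q=20$) and $\cos\varphi=0.9$, the threshold is $\eta\approx0.033$. In this system, the supremum of the grid-following share of installed capacity, over all controllers and all lags, is about 96.8%.

### B. The Safe Penetration Level of a Feeder

Take the radial family of [1], with a grid bus at one end and $n$ identical lines of weight $w$ and angle $\psi$. Give each inverter unit rating and the same local load of angle $\varphi\in(0,\pi/6]$. We define the SPL of an inverter as the supremum of the $n$ for which $n$ copies make the flat operating point stable.

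**Corollary 13 (Square-root law).** On this family, every grid-following inverter has a finite SPL. The largest SPL among inverters of lag at most $\mathcal T$ is $\Theta(\sqrt{\mathcal T})$ as $\mathcal T\to\infty$. The inverter (3) attains this order whenever (12) holds.

*Proof.* All eigenvalues of $L$ are at most $4w$, and $\lambda=4w\sin^2\frac{\pi}{4n+2}$. Hence

$$\frac{4w}{(2n+1)^2}\le\lambda\le\frac{\pi^2w}{(2n+1)^2}.$$

Theorem 9 gives $2n+1\le\pi\sqrt{w(1+\mathcal T)/c}$ for every stable $n$. Theorem 10 with $T=\mathcal T/K$ gives stability whenever $2n+1\le2\epsilon\sqrt{w\mathcal T/K}$. ∎

The reduced matrix $M$ of [1, Theorem 6] does not detect this limit. In the mode $\mu$ it is, up to similarity and a positive factor,

$$-(\tilde y+y_0\mathcal K)(\tilde y+jC)^{-1},\qquad\tilde y=y_0+\mu e^{-j\psi}.$$

Since $|\tilde y|>1$, this matrix has positive determinant, and it has negative trace when $C\le1$. The SPL estimate based on $M$ alone is then infinite. The true SPL is finite for every tuning that is stable on a stiff bus.

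## VI. Conclusion

Under the stated network assumptions, power-flow data decide whether any grid-following control can stabilize an operating point. They also decide whether fixed controllers can approach full penetration. In the self-supplied RL networks studied here, the lag must grow in inverse proportion to grid strength. In the uniform case, the standard inverter is optimal up to a constant.

The constants have not been optimized. The size-independent bound remains open when both the line angles and the units are heterogeneous. Current limits and large disturbances are not treated. Inverters with steady-state droop fall outside Definition 1 and belong to the network model $Y$.

## Appendix A. Realization of Grid-following Controllers

*Proof of Lemma 2.* Use the local estimator

$$\dot V=|v|-V,\qquad e=\arg(ve^{-j\theta}),\qquad\dot\theta=\omega+e,\qquad\dot\omega=e.$$

Let $K_1,K_2$ be stable, strictly proper filters with values in $\mathbb R^2$. Set the reference for the inductor current $i_f$ to

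$$i_f^{\rm ref}=e^{j\theta}\Big(\bar s^{\rm ref}/V+j(1+\omega)CV+K_1(|v|-V)+K_2e\Big).$$

This is a function of the controller states, so its derivative is available locally. The bridge voltage

$$v+L_f\Big(ji_f+\frac{d}{dt}i_f^{\rm ref}+i_f^{\rm ref}-i_f\Big)$$

makes $i_f-i_f^{\rm ref}$ decay autonomously, so $A$ is Hurwitz.

At constant amplitude and frequency, both filter inputs vanish in steady state and $i=\bar s^{\rm ref}/\bar v$. In particular, the choice $K_1=K_2=0$ gives a grid-following model $H_0$.

The linearized filter inputs are $|v^*|\frac{p}{p+1}a$ and $\frac{p^2}{p^2+p+1}b$. The stable, strictly proper functions $(H_0-H)v^*$ and $(H_0-H)jv^*$ vanish at zero to orders at least one and two, respectively. Dividing them by the respective input factors and by $e^{j\theta^*}$ gives admissible filters $K_1,K_2$ that realize $H$. ∎

## Appendix B. A Result from Linear Algebra

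**Lemma 14.** Let $M\in\mathbb R^{2n\times2n}$ have $2\times2$ blocks $M_{kl}$. Suppose the graph that joins $k\ne l$ when $M_{kl}$ and $M_{lk}$ are invertible is connected. Then each of the sets

$$\mathcal U^\pm=\{\Theta\text{ block-diagonal}:\ \pm\det(M+\Theta)>0\}$$

is connected.

*Proof.* We use induction on $n$. For $n=1$, the sets are translates of the two components of $GL_2(\mathbb R)$.

For $n>1$, label the vertices so that $2$ is adjacent to $1$ and deleting $1$ leaves a connected graph. Write

$$M+\Theta=\begin{pmatrix}X&B\\B'&A\end{pmatrix},$$

where $X$ is a free $2\times2$ block and $A$ depends on $\Theta'=(\Theta_2,\dots,\Theta_n)$.

Project $\mathcal U^\pm$ onto $\Theta'$. If $\det A\ne0$, the determinant is $\det A\,\det(X-BA^{-1}B')$, so the fiber is nonempty and connected. If $\det A=0$, the determinant is affine in $X$, because its quadratic part is $\det X\det A$. The fiber is then convex. The projection is open, so it suffices to show that its image is connected.

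The image contains $\{\det A>0\}$ and $\{\det A<0\}$. These sets are connected by induction, and their union is dense. It remains to find a point of the image in the closure of both.

Take $\Theta_k=tI_2$ for $k\ge3$, with $t$ large, and eliminate these blocks. The eliminated matrix has positive determinant. The Schur complement is

$$\begin{pmatrix}\tilde X&\tilde B\\\tilde B'&\tilde A\end{pmatrix},$$

where $\tilde X$ and $\tilde A$ are free. The blocks $\tilde B$ and $\tilde B'$ are close to $M_{12}$ and $M_{21}$, and hence invertible.

Choose $\tilde A$ of rank one. Then $\Theta'$ lies in both closures. The determinant of the Schur complement is

$$\det\tilde B'\,\det\big(\tilde B-\tilde X\tilde B'^{-1}\tilde A\big).$$

As $\tilde X$ varies, $\tilde X\tilde B'^{-1}\tilde A$ runs through all matrices $xy^\top$ for one fixed $y\ne0$. The expression $\det(\tilde B-xy^\top)=(1-y^\top\tilde B^{-1}x)\det\tilde B$ takes both signs. So $\Theta'$ belongs to the image. ∎
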